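# Approximating First-Order Logic Programs by Connectionist Systems — An Averaging Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

A covered first-order logic program can be approximated to any precision by a three-layer network whose parameters are computed from the program. Bader, Hitzler and Witzel proved this for step, sigmoidal, triangular and raised-cosine activation functions, treating the four cases in turn. We show that one inequality covers them all. Each network computes the expected result of reading a lookup table at a randomly perturbed input, and its error is at most the probability that the perturbation is large. The proof is self-contained and keeps the hypotheses, network sizes and exactness statements of the original.

## 1 Introduction

Logic programs express knowledge in a form that people can inspect, while connectionist systems hold it in a form that can be adjusted by training. To combine the two, one needs a translation from programs to networks.

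For propositional programs, Hölldobler and Kalinke [11] gave networks computing the single-step operator $T_P$. For first-order programs, interpretations can be coded as real numbers, and general approximation theorems then show that suitable networks exist [12; 9]. Bader, Hitzler and Witzel [4] made this constructive. Their main result says that, from a covered program and any $\epsilon>0$, one can compute step, sigmoidal, triangular and raised-cosine networks which uniformly approximate the coded operator within $\epsilon$. Later accounts and extensions include [3; 2; 10].

The proof in [4] first reduces the operator to a piecewise constant function. It verifies a step network, replaces the steps by sigmoids, and controls the error unit by unit. For radial basis function (RBF) networks, it checks that pairs of triangles, and then pairs of raised cosines, add up to constants without disturbing other pairs.

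In this paper, we replace these arguments by one observation: *averaging over small perturbations does not change a function where it is locally constant, but it turns thresholds into sigmoids and boxes into bumps.*

The coding comes from [12] and truncation by level from [15]. We take the relevant input level and the layout of the networks from [4], which is the closest earlier work. The analytic ingredients are classical. Approximation by expectations goes back to Bernstein (see [6, VII.1]), sigmoids are familiar as mean outputs of noisy threshold units [8], and a triangle is the convolution of two boxes [14]. The sine-shaped distribution function in Section 5 is the cosine squasher of [7]. For related sums and differences of sigmoids, see [5; 1]. Our contribution is to obtain all cases of the theorem from a single estimate.

Section 2 fixes notation. Section 3 constructs the table and proves the estimate. Sections 4 and 5 read off the networks, ending with the main result, Theorem 5.3. Section 6 adds a consequence for iteration, and Section 7 compares the proofs.

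## 2 Preliminaries

### 2.1 Logic Programs

A *logic program* $P$ is a finite set of clauses $A\leftarrow L_1\wedge\dots\wedge L_p$, where the *head* $A$ is a first-order atom and the *body* consists of atoms and negated atoms. Finiteness is the usual convention [13], and is also used in [4, Section 3.1]. The program is *covered* if every variable of a clause occurs in its head.

An *interpretation* is a subset of the set $\mathcal B_P$ of ground atoms. For an interpretation $I$, the set $T_P(I)$ consists of the heads of those ground instances of clauses whose bodies are true in $I$.

As in [4], we assume throughout that $P$ is covered and fix a bijective *level mapping* $\|\cdot\|:\mathcal B_P\to\{1,2,\dots\}$, computable in both directions. Let $\mathcal A_j$ be the set of atoms of level at most $j$.

### 2.2 Connectionist Systems

Our networks have one input, one hidden layer and one linear output. We write $[\,\cdot\,]$ for the indicator of a condition. A *step* or *sigmoidal network* computes
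$$h_0+\sum_i h_i\,\varphi(x-m_i),\qquad \varphi(t)=[t>0]\quad\text{or}\quad\varphi(t)=\frac1{1+e^{-zt}}.$$
(In [4], the constant $h_0$ is shared out among the hidden units.) A *triangular* or *raised-cosine network* of width $w$ computes
$$\sum_i h_i\,\rho\!\left(\frac{|x-m_i|}{w}\right),\qquad \rho(s)=1-s\quad\text{or}\quad\rho(s)=\frac{1+\cos\pi s}{2}\qquad(0\le s\le1),$$
with $\rho(s)=0$ for $s>1$. Each summand is one hidden unit.

### 2.3 Embedding $T_P$ in $\mathbb R$

Fix a base $b\ge3$, computable if the parameters are to be computed, and put $R(I):=\sum_{A\in I}b^{-\|A\|}$. The geometric series gives
$$0\le R(I\setminus\mathcal A_j)\le\tfrac12 b^{-j}\qquad(j\ge0).\tag{1}$$
Hence, if $j$ is the least level at which $I$ and $J$ differ, then
$$|R(I)-R(J)|\ge b^{-j}-\tfrac12b^{-j}=\tfrac12 b^{-j}.\tag{2}$$
So $R$ is injective, with image $D_f\subseteq[0,\frac12]$. The function to be approximated is $f_P:D_f\to D_f$, given by $f_P(R(I)):=R(T_P(I))$.

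## 3 Constructing Lookup Tables

### 3.1 Sampling one Application of $T_P$

Fix an output level $l\ge1$. Since $P$ is covered, a ground instance of a clause is determined by its head. Thus only finitely many ground instances have their head in $\mathcal A_l$, and we can list them by matching.

**Definition 3.1.** Let $k$ be the least positive integer such that $\mathcal A_k$ contains all body atoms of these instances. Put
$$f_l(R(I)):=R(T_P(I)\cap\mathcal A_l),\qquad n:=2^k,\qquad r:=\tfrac14b^{-k}.$$
Let $x_1<\dots<x_n$ be the numbers $R(J)$ with $J\subseteq\mathcal A_k$. To each $x_i$ we attach the value $y_i:=f_l(x_i)$ and the *cell* $C_i:=(x_i-r,\;x_i+3r]$.

The numbers $k$, $r$, $x_i$ and $y_i$ are all computable from the list of instances.

**Lemma 3.2.** The cells are pairwise disjoint. For every $x\in D_f$ there is an $i$ with $f_l(x)=y_i$ and $(x-r,x+r)\subseteq C_i$.

*Proof.* If two subsets of $\mathcal A_k$ differ only at level $k$, their codes are $b^{-k}=4r$ apart. If they differ earlier, (2) gives a larger distance. So the cells are disjoint.

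For $x=R(I)$, take $x_i=R(I\cap\mathcal A_k)$. The listed bodies mention only atoms in $\mathcal A_k$, so $f_l(x)=f_l(x_i)$. By (1) we have $x_i\le x\le x_i+2r$, which gives the inclusion. □

**Example 3.3.** The running example of [4] has the clauses $e(0)$ and $e(s(X))\leftarrow\neg e(X)$, with $\|e(s^j(0))\|=j+1$. For $b=3$ and $l=2$ we get $k=1$ and $r=\frac1{12}$. The cells are $(-\frac1{12},\frac14]$ and $(\frac14,\frac7{12}]$, with values $\frac49$ and $\frac13$.

### 3.2 Averaging the Table

**Definition 3.4.** A *table* is a piecewise constant function $L:\mathbb R\to[0,\frac12]$ which equals $y_i$ on $C_i$ for each $i$. Its *average* with respect to a real random variable $\xi$ is
$$N(x):=\mathbb E\,L(x-\xi).$$
We write $F(t):=\Pr(\xi<t)$.

Note that $N$ is an ordinary deterministic function.

**Lemma 3.5.** For every table, every $\xi$ and every $x\in D_f$,
$$|N(x)-f_l(x)|\le\tfrac12\Pr(|\xi|\ge r).$$

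*Proof.* By Lemma 3.2, $L(x-\xi)=f_l(x)$ whenever $|\xi|<r$. Otherwise the two numbers differ by at most $\frac12$. Take expectations. □

It remains only to recognise the four kinds of network as averages.

## 4 Constructing Sigmoidal Feed-Forward Networks

We first write the table as a sum of thresholds.

**Theorem 4.1.** The network
$$N(x)=y_1+\sum_{i=2}^n(y_i-y_{i-1})\,F(x-x_i+r)$$
equals $f_l$ on $D_f$ if $F(t)=[t>0]$. It satisfies $|N-f_l|<e^{-zr}$ on $D_f$ if $F(t)=1/(1+e^{-zt})$ with $z>0$.

*Proof.* The sum
$$L(u):=y_1+\sum_{i=2}^n(y_i-y_{i-1})\,[u>x_i-r]$$
telescopes to the value of the last cell beginning to the left of $u$, or to $y_1$ if there is none. So $L$ is a table. Its average is $N$, because $\Pr(x-\xi>x_i-r)=F(x-x_i+r)$.

The first choice of $F$ is the distribution function of $\xi=0$. The second is that of a logistic variable, for which $\Pr(|\xi|\ge r)=2/(1+e^{zr})<2e^{-zr}$. Apply Lemma 3.5. □

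**Example 4.2.** For Example 3.3, the sigmoidal network is $\frac49-\frac19\bigl(1+e^{-z(x-1/4)}\bigr)^{-1}$.

## 5 Constructing RBF Networks

We now write the table as a sum of boxes.

**Theorem 5.1.** For both the triangular and the raised-cosine function $\rho$, the network
$$N(x)=\sum_{i=1}^n\ \sum_{c\in\{x_i,\,x_i+2r\}}y_i\,\rho\!\left(\frac{|x-c|}{2r}\right)$$
equals $f_l$ on $D_f$.

*Proof.* Cutting each cell in half gives the table
$$L(u):=\sum_{i=1}^n\ \sum_{c\in\{x_i,\,x_i+2r\}}y_i\,[c-r<u\le c+r].$$
Let $\xi$ take values in $(-r,r)$, with distribution function given there by
$$F(t)=\tfrac12\Bigl(1+\frac tr\Bigr)\qquad\text{or}\qquad F(t)=\tfrac12\Bigl(1+\sin\frac{\pi t}{2r}\Bigr),$$
respectively. Both distributions are continuous and symmetric about $0$. So, with $d=|x-c|$,
$$\Pr(c-r<x-\xi\le c+r)=\Pr(-r-d<\xi<r-d)=F(r-d)=\rho\Bigl(\frac d{2r}\Bigr).$$
Thus the average of $L$ is $N$, and Lemma 3.5 gives error $0$. □

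**Example 5.2.** For Example 3.3, the width is $\frac16$. The centres $0,\frac16$ have weight $\frac49$, and the centres $\frac13,\frac12$ have weight $\frac13$.

We can now collect the main result of [4], where our $k$ and $f_l$ are written $\hat l$ and $f_{P_l}$.

**Theorem 5.3.** Let $P$ be covered and $\epsilon>0$. Choose $l\ge1$ with $b^{-l}/(b-1)<\epsilon$, and let $k$ be as in Definition 3.1. One can compute

- a step network and a sigmoidal network, each with $2^k-1$ hidden units, and
- a triangular network and a raised-cosine network, each with $2^{k+1}$ hidden units,

all of which satisfy $|N(x)-f_P(x)|<\epsilon$ for every $x\in D_f$. All but the sigmoidal network compute $f_l$ exactly on $D_f$.

*Proof.* We have $|f_P-f_l|\le\sum_{j>l}b^{-j}=b^{-l}/(b-1)$. Apply Theorems 4.1 and 5.1, taking $z$ to be a positive integer with $e^{-zr}<\epsilon-b^{-l}/(b-1)$. □

**Remark 5.4.** The network theorems of [4] are stated for any function $g$ that is constant on each of finitely many disjoint closed intervals of equal length. In the RBF case, the gaps must be at least as long as the intervals. Our proofs give these statements too. Let the $x_i$ be the left endpoints and the $y_i$ the values. Let $2r$ be the smallest gap in Theorem 4.1, and the common length in Theorem 5.1. Then $L(u)=g(x)$ whenever $x$ is in the domain of $g$ and $|u-x|<r$. So Lemma 3.5 holds for $g$, with $\max L-\min L$ in place of $\frac12$.

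## 6 Iterating the Networks

In [4], iteration is treated for the truncated operator $f_l$. We recover that result and extend it to the sigmoidal network, whose outputs may leave $D_f$. The program is *acyclic* with respect to $\|\cdot\|$ if, in each ground instance, every body atom has lower level than the head.

**Corollary 6.1.** Given $\epsilon>0$ and $q\in\mathbb N$, one can compute a network of each of the four kinds with $|N^m(x)-f_P^m(x)|<\epsilon$ for all $x\in D_f$ and $m\le q$. If $P$ is acyclic with respect to $\|\cdot\|$, one network serves for all $m$.

*Proof.* Write $k(l)$ for the number $k$ of Definition 3.1. Choose $l_q\ge1$ with $b^{-l_q}<\epsilon$, put $l_{m-1}:=\max\{l_m,k(l_m)\}$ for $m=q,\dots,1$, and take any $l\ge l_0$.

If two interpretations agree on $\mathcal A_{l_{m-1}}$, their images under $T_P$ agree on $\mathcal A_{l_m}\subseteq\mathcal A_l$. By induction, the interpretations coded by $f_l^m(x)$ and $f_P^m(x)$ agree on $\mathcal A_{l_m}$. So (1) gives $|f_l^m(x)-f_P^m(x)|<\epsilon/2$. For acyclic $P$ all the $l_m$ are equal, so $l$ need not depend on $q$. This settles the three exact networks.

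For the sigmoidal network, put $\delta:=\frac12\min\{r,\epsilon\}$ and choose $z$ with $e^{-zr/2}<\delta$. If $x\in D_f$ and $|x'-x|<\delta$, then Lemma 3.2 gives $L(x'-\xi)=f_l(x)$ whenever $|\xi|<r/2$. Hence
$$|N(x')-f_l(x)|\le\tfrac12\Pr(|\xi|\ge r/2)<\delta.$$
By induction, $|N^m(x)-f_l^m(x)|<\delta\le\epsilon/2$ for all $m$. □

## 7 Conclusions and Future Work

We have derived the theorem of [4] from two short lemmas and linearity of expectation. Lemma 3.2 condenses the locality and interval arguments of [4], and is not new in substance. The simplification lies in Lemma 3.5, which proves all four networks correct at once. No sigmoid is compared with a step, no error allowance is divided among the units, and no slope is determined unit by unit. Nor do we check that bumps add up to constants or that they leave neighbouring pieces undisturbed.

One could instead extend $f_P$ continuously to an interval and apply a constructive approximation theorem such as that of [5]. This needs an effective extension and a modulus of continuity, as well as the proof of the theorem invoked. It also does not by itself give the sizes or the exactness in Theorem 5.3.

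The proof of Theorem 4.1 applies to any distribution function used as an activation function. Gaussian RBF units, suggested in [4], fit less directly. Averaging a table with normal noise gives an integral of Gaussians rather than a finite sum, and it would be useful to know how few units suffice to replace that integral.
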